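# Purely Periodic Planning under Recovering Rewards: The Role of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with recovering rewards, up to $K$ arms are pulled in each of $T$ periods, and an arm pays more after a longer rest. Simchi-Levi, Zheng and Zhu (2021) showed that purely periodic policies lose a $\widetilde\Theta(K^{-1/2})$ fraction of the reward in the worst case. Their lower bound requires the schedule to stay feasible forever. We determine the loss, up to a factor $O((\ln K)^{1/3})$, when the schedule must be feasible only during the $T$ periods in which it is used. For all $T\ge K^3$, the loss is $\min\{(\ln T)^{1/3}K^{-2/3},\,K^{-1/2}\}$ up to powers of $\ln K$. The exponent is therefore $2/3$ at polynomial horizons, and reaches $1/2$ only when $\ln T\ge K^{1/2-o(1)}$. Our lower bound holds against the true optimum. The upper bound is constructive and carries over to online learning. When rare overloads are tolerated, we determine the loss up to a constant factor.

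*Key words:* recovering rewards, periodic scheduling, finite horizon, lower bounds

## 1. Introduction

Many platforms must repeatedly choose what to show to an audience that tires of repetition. Simchi-Levi, Zheng and Zhu (2021), henceforth SZZ, model this as a bandit problem in which $K$ arms are pulled per period and rewards recover with idle time. They propose *purely periodic policies* (PPPs), which pull each arm at a fixed interval. They construct a PPP with approximation ratio $1-O(1/\sqrt K)$, and an instance on which no PPP exceeds $1-\Omega(1/\sqrt{K\ln K})$. Together, these results suggest that only a logarithmic factor remains to be gained.

Their live-streaming example shows why more is possible. A host promotes $K$ products a day and promises each supplier a slot every $d_i$ days. If the intervals of several products are distinct primes, then some day carries all of these products at once. This collision drives the lower bound of SZZ. But the first such day can be exponentially far away, and the host only needs a calendar that works for the $T$ days of the campaign.

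A finite horizon raises two difficulties. A policy must now choose its starting dates so that every large collision falls after day $T$. A lower bound must then find a crowded day inside a short window, whichever starting dates were chosen, and the Chinese remainder theorem alone does not supply one.

To state our results, let

$$\psi_K(\lambda)=\min\left\{\Big(\frac{\lambda}{K^2\ln K}\Big)^{1/3},\ \frac1{\sqrt{K\ln K}}\right\}.$$

Our contributions are the following.

1. **A Finite-Horizon Lower Bound:** For large $K$ and every $T\ge K^3$, we construct an instance on which every feasible PPP loses an $\Omega(\psi_K(\ln T/\ln K))$ fraction of the optimal reward (Theorem 2). The main tool is a lower bound on the peak load of arithmetic progressions in a short window.

2. **A Nearly Matching Policy:** We construct a PPP that loses an $O(\psi_K(\ln T))$ fraction (Theorem 1). At polynomial horizons this is $O(K^{-2/3})$. To our knowledge, the smallest loss in the literature for any polynomial-time policy, periodic or not, has order $K^{-1/2}$. The new ratio can also be attained online with regret of order $\sqrt T$, up to logarithms (Corollary 1).

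3. **A Tight Bound for Rare Overloads:** If the capacity may be exceeded in a fraction $\theta\le K^{-5}$ of all periods, the worst-case loss is $\Theta(\psi_K(\ln(1/\theta)))$ (Theorem 3).

### 1.1. Related Literature

**Bandits with Recovering Rewards:** Kleinberg and Immorlica (2018) give an approximation scheme for concave recovery with $K=1$, and Basu et al. (2019) study arms that are blocked after a pull. Kleinberg and Mishra (2026) prove that exact planning is NP-hard even with concave recovery. The closest work is SZZ. We use their relaxation, rounding step and online framework, and our hard instance builds on their idea of mixing stationary arms with arms of prime period.

Papadigenopoulos et al. (2022) obtain the ratio $1-K^K/(e^KK!)\approx1-1/\sqrt{2\pi K}$. They give each arm an independent random offset and skip pulls when too many arms are due. We also randomize offsets, but we first pack the arms so that only unused capacity fluctuates. Our policy never skips a pull.

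**Periodic Scheduling:** Schedules with exact periods, and their representation by trees, are studied by Bar-Noy and Ladner (2003), Bar-Noy et al. (2004) and Brakerski et al. (2006). Jacobs and Longo (2014) study their complexity. These papers require feasibility at all times. We borrow the tree representation.

**Limited Independence:** We find a crowded period by weighting time with the square of a low-degree symmetric polynomial. This device comes from coding theory, where Tietäväinen (1990) used such polynomials to bound the covering radius in terms of the dual distance. It also underlies the semicircle law of Jordan et al. (2025). We adapt it to integer-valued loads with arbitrary periods and offsets.

## 2. Model and Assumptions

There are $N\ge K$ arms, and at most $K$ are pulled in each period $t\in[T]=\{1,\dots,T\}$. Pulling arm $i$ when its previous pull was $d$ periods ago gives a random reward with mean $R_i(d)$. All arms count as pulled at time $0$. We take $K,T\ge2$ and keep the two assumptions of SZZ.

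**Assumption 1 (Monotonicity).** Each $R_i$ is non-decreasing, with $R_i(0)=0$.

**Assumption 2 (Boundedness).** Rewards lie in $[0,R_{\max}]$, and their randomness is independent across pulls.

We write $\|x\|$ for the distance from $x$ to the nearest integer. The constants $c$, $C$ and $K_0$ are positive and absolute.

## 3. Offline Planning over a Finite Horizon

### 3.1. Problem Statement

Let $\mathrm{OPT}$ be the largest expected total reward over $[T]$ when the functions $R_i$ are known. A PPP $\Pi$ gives arm $i$ a period $d_i\in\mathbb Z_+\cup\{\infty\}$ and an offset $t_i$. It pulls the arm at every $t\ge1$ with $t\equiv t_i\pmod{d_i}$, and never pulls it if $d_i=\infty$. Its *load* and *rate* are

$$L(t)=\#\{i:d_i<\infty,\ t\equiv t_i\ (\mathrm{mod}\ d_i)\},\qquad r(\Pi)=\sum_{i:\,d_i<\infty}\frac{R_i(d_i)}{d_i}.$$

**Definition 1 ($(K,T)$-PPP).** A PPP is a $(K,T)$-PPP if $L(t)\le K$ for all $t\in[T]$.

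These are exactly the PPPs that are feasible for the problem defining $\mathrm{OPT}$. The $K$-PPPs of SZZ satisfy the constraint for all $t\ge1$.

Arm $i$ is pulled $\lfloor T/d_i\rfloor$ or $\lceil T/d_i\rceil$ times, and each pull after the first has mean $R_i(d_i)$. The expected total reward therefore satisfies

$$T\,r(\Pi)-2NR_{\max}\le\mathrm{Rew}(\Pi)\le T\,r(\Pi)+NR_{\max}.\tag{1}$$

As in SZZ, our guarantees allow an additive term for the two ends of the horizon.

**Definition 2 (Worst-Case Loss).** $\Delta(K,T)$ is the infimum of all $\delta\ge0$ such that every instance has a $(K,T)$-PPP with $\mathrm{Rew}(\Pi)\ge(1-\delta)\,\mathrm{OPT}-2NR_{\max}$.

### 3.2. Why Does the Horizon Matter?

**Example 1.** The hard instance of SZZ has $K-1$ identical stationary arms and about $\sqrt{K/\ln K}$ arms whose best periods are distinct primes. Pull each of the latter at the multiples of its prime. An integer $t\le T$ has at most $\log_2T$ prime factors. If $\log_2T<K$, omitting $\lfloor\log_2T\rfloor$ stationary arms thus gives a $(K,T)$-PPP, and the relative loss in rate is $O(\ln T/K)$.

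At polynomial horizons, the known bounds thus leave $\Delta(K,T)$ anywhere between roughly $K^{-1}$ and $K^{-1/2}$.

## 4. Bounds and Policy Construction for $(K,T)$-PPP

We first construct the policy. We then give the peak-load bound and the hard instance, and combine them in Section 4.4. All proofs follow the references.

### 4.1. Constructing a $(K,T)$-PPP

**Step 1: Rounding.** Let $F_i(x)$ be the best long-run average reward of arm $i$ alone when it is pulled in at most a fraction $x$ of the periods. SZZ use the relaxation

$$\mathrm{UB}[J]=\max\Big\{\sum_iF_i(x_i):x\in[0,1]^N,\ \sum_ix_i\le J\Big\}.$$

Let $\mathcal D[a]$ be the set of positive integers whose odd part is at most $2a-1$.

**Lemma 1 (SZZ, Lemmas 1–3 and Section 4.3).** *Let $a$ and $J\le K$ be positive integers.*

*(i) $\mathrm{OPT}\le\mathrm{UB}[K]\cdot T$.*

*(ii) $\mathrm{UB}[J]\ge(J/K)\,\mathrm{UB}[K]$.*

*(iii) There are periods $d_i\in\mathcal D[a]\cup\{\infty\}$ with $\sum_i1/d_i\le J+1$ and $\sum_iR_i(d_i)/d_i\ge\frac a{a+1}\mathrm{UB}[J]$.*

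**Step 2: Packing.** We arrange the arms of finite period in a forest. Each arm starts as a leaf labelled by its period. Let $q(d)$ be the least prime factor of $d$. Process the labels $d\ge2$ in decreasing order:

- Split the parentless nodes of label $d$ into groups of size $q(d)$.
- If the last group is incomplete, fill it with *idle leaves* of label $d$.
- Give each group a new parent of label $d/q(d)$.

At the end, every root has label $1$. Let $h=\sum_i1/d_i$, and let $v$ be the sum of the reciprocal labels of the idle leaves.

**Lemma 2.** *The forest has $h+v$ trees. For $a\ge2$,*

$$v\le V_a:=\sum_{d\in\mathcal D[a],\,d\ge2}\frac{q(d)-1}{d}=O\Big(\frac a{\ln a}\Big).$$

**Step 3: Rotating.** We give each node a residue class modulo its label. A root receives all integers. Suppose a node has class $u\bmod e$, with $0\le u<e$, and children numbered $0,\dots,q-1$. Choose a *rotation* $\rho\in\{0,\dots,q-1\}$ for this node, and give child $j$ the class $u+e(j+\rho)\bmod qe$. Each arm is pulled in the class of its leaf.

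Put $B_a(\lambda)=\min\{V_a,\sqrt{2V_a\lambda}\}$.

**Lemma 3.** *(i) Some choice of rotations gives $L(t)\le h+B_a(\ln T)$ for all $t\in[T]$. It can be found deterministically, with a number of arithmetic operations polynomial in $N$, $a$, $T$ and the bit length of the periods.*

*(ii) For $\theta\in(0,1)$, some choice of rotations gives $L(t)\le h+B_a(\ln(1/\theta))$ outside a set of times of density at most $\theta$.*

Algorithm 1 collects the three steps.

> **Algorithm 1: Rounding, Packing and Rotating**
> 1. Set $a=\lceil1/\psi_K(\ln T)\rceil$, $b=\lceil B_a(\ln T)\rceil$ and $J=K-b-1$. If $J<1$, pull nothing.
> 2. Take the periods of Lemma 1(iii).
> 3. Pack the arms into a forest.
> 4. Choose the rotations by Lemma 3(i).

### 4.2. Bounding the Peak Load

Algorithm 1 keeps $b$ units of capacity in reserve. The next lemma shows when a reserve is unavoidable.

Fix an integer $n\ge2$ and a set $\mathcal P$ of $m$ primes in $(n,2n]$. Consider at most $N$ arms with periods at most $2n$ and arbitrary offsets. Let $L$ be their load, and let $N_p$ be the number of them with period exactly $p$. Define their total frequency and their *imbalance* by

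$$h=\sum_i\frac1{d_i},\qquad\sigma=\frac1m\sum_{p\in\mathcal P}\Big\|\frac{N_p}p\Big\|.\tag{2}$$

**Lemma 4.** *Let $k$ be an integer with $1\le k\le m$.*

*(i) If $T\ge12$ and $M=(2n)^{2k+1}$, then*

$$\max_{t\in[T]}L(t)\ge h+\sigma\sqrt{k(m-k+1)}-4N\binom{m+1}k\Big(\frac{4M}T\Big)^3.$$

*(ii) If the set $\{t:L(t)>K\}$ has density at most $\theta$, then*

$$K\ge h+\sigma\sqrt{km}-N\sqrt{\theta e^k}.$$

Part (i) uses only that any $2k+1$ of the periods complete many joint cycles within the horizon. This requires $T$ to be somewhat larger than $(2n)^{2k+1}$. A full cycle of all the primes has length more than $n^m$.

### 4.3. A Hard Instance

We give each prime enough arms to fill about half a unit of capacity, so that $\sigma$ is close to $1/2$. We then set the rewards so that changing many periods costs as much as keeping the reserve.

Let $K$ be large and let $3\le\kappa\le\sqrt{K/\ln K}$. Put $k=\lfloor\kappa/3\rfloor$ and $n=\lceil50/\psi_K(\kappa)\rceil$. Let $\mathcal P$ be the set of primes in $(n,3n/2]$, and put

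$$m=|\mathcal P|,\qquad z=\sqrt{km},\qquad W=\frac{100\,nz}m.$$

The instance $\mathcal R(K,\kappa)$ has deterministic rewards, $R_{\max}=W$, and two kinds of arms.

- **Small arms:** $K$ arms with $R_i(d)=1$ for all $d\ge1$.
- **Big arms:** for each $p\in\mathcal P$, $(p-1)/2$ arms with $R_i(d)=W\cdot\mathbf 1\{d\ge p\}$.

Its target rate is $U=K+(W-1)\sum_{p\in\mathcal P}\frac{p-1}{2p}$.

**Lemma 5.** *The following hold for $K\ge K_0$ and every $\kappa$ in the range above.*

*(i) $2n\le K^{0.7}$, $\ 2k\le m\le K$, $\ 100K\le nz\le nm$, $\ N\le nm\le n^2$, and $U\le51nz$.*

*(ii) $\mathrm{OPT}\ge UT-2NW$ for every $T$.*

*(iii) Let $\Pi$ be any PPP, and compute $h$ and $\sigma$ by (2) from its arms of period at most $2n$. If $K-h\ge0.7\,\sigma z-1$, then $r(\Pi)\le U-z/5$.*

### 4.4. Main Results

**Theorem 1.** *For every instance, Algorithm 1 returns a $(K,T)$-PPP with*

$$\mathrm{Rew}(\Pi)\ge\big(1-C\,\psi_K(\ln T)\big)\,\mathrm{UB}[K]\cdot T-2NR_{\max}.$$

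The next theorem shows how little room remains.

**Theorem 2.** *For all $K\ge K_0$ and $T\ge K^3$, there is an instance on which every $(K,T)$-PPP satisfies*

$$\mathrm{Rew}(\Pi)<\Big(1-c\,\psi_K\Big(\frac{\ln T}{\ln K}\Big)\Big)\,\mathrm{OPT}-2NR_{\max}.$$

*Together with Theorem 1, this gives*

$$c\,\psi_K(\ln T/\ln K)\le\Delta(K,T)\le C\,\psi_K(\ln T).$$

Three remarks are in order. First, the two bounds differ by a factor $O((\ln K)^{1/3})$, uniformly in $T$. They give the following orders of magnitude.

| Horizon | Lower bound on $\Delta$ | Upper bound on $\Delta$ |
|---|---|---|
| $T=K^A$, fixed $A\ge3$ | $K^{-2/3}(\ln K)^{-1/3}$ | $K^{-2/3}$ |
| $\ln T=K^\alpha$, fixed $0<\alpha<1/2$ | $K^{-(2-\alpha)/3}(\ln K)^{-2/3}$ | $K^{-(2-\alpha)/3}(\ln K)^{-1/3}$ |
| $\ln T\ge\sqrt{K\ln K}$ | $(K\ln K)^{-1/2}$ | $(K\ln K)^{-1/2}$ |

Second, Theorem 2 compares with $\mathrm{OPT}$ and places no limit on computation. The loss is therefore caused by periodicity itself.

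Third, the new exponent has a simple explanation. Ignoring logarithms, SZZ balance a rounding loss of $1/a$ against a scheduling loss of $a/K$. Over a polynomial horizon the scheduling loss is only $\sqrt a/K$, so the balance moves from $a=K^{1/2}$ to $a=K^{2/3}$.

## 5. The Online Learning Problem

Now suppose the functions $R_i$ are unknown and the reward of each pulled arm is observed. The learning algorithm of SZZ changes its PPP after each phase, so it never needs perpetual feasibility. We keep their framework and replace its scheduling step.

Take $a$ and $b$ from Algorithm 1. Use phases of length $\phi=\lceil\sqrt T\rceil$, and let $\mathcal D=\{d\in\mathcal D[a]:d\le\phi/2\}$. If arm $i$ has period $d$ in a phase, each of its pulls in that phase except the first is a sample of $R_i(d)$. With $s$ samples of empirical mean $\bar R$, set

$$\hat R_i(d)=\min\big\{R_{\max},\ \bar R+R_{\max}\sqrt{2\ln(NT)/s}\big\},$$

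and set $\hat R_i(d)=R_{\max}$ if $s=0$. At the start of each phase, solve

$$\max\Big\{\sum_i\frac{\hat R_i(d_i)}{d_i}:\ \sum_i\frac1{d_i}\le K-b,\ d_i\in\mathcal D\cup\{\infty\}\Big\}\tag{3}$$

to within a factor $1-T^{-1/2}$. This multiple-choice knapsack problem has a fully polynomial approximation scheme (SZZ, Lemma 5). Then schedule the phase by Steps 2 and 3.

**Corollary 1.** *This algorithm never pulls more than $K$ arms in a period. Its expected total reward is at least*

$$\big(1-C\,\psi_K(\ln T)\big)\,\mathrm{UB}[K]\cdot T-\widetilde O\big(R_{\max}(N+K^{5/6}N^{1/2})\sqrt T\big).$$

Corollary 1 of SZZ has ratio $1-O(K^{-1/2})$, with $K^{3/4}$ in place of $K^{5/6}$. We thus improve the term that is linear in $T$, at the cost of a factor at most $K^{1/12}$, up to logarithms, in the $\sqrt T$ term.

## 6. Refining the Logarithmic Factor

The gap between Theorems 1 and 2 disappears under a service-level form of the capacity constraint. Call a PPP *$\theta$-feasible* if the set $\{t:L(t)>K\}$ has density at most $\theta$. Pulls in overloaded periods still earn their rewards. Let $\Gamma(K,\theta)$ be the infimum of all $\delta\ge0$ such that every instance has a $\theta$-feasible PPP with $r(\Pi)\ge(1-\delta)\,\mathrm{UB}[K]$.

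**Theorem 3.** *For all $K\ge K_0$ and $0<\theta\le K^{-5}$,*

$$c\,\psi_K(\ln(1/\theta))\le\Gamma(K,\theta)\le C\,\psi_K(\ln(1/\theta)).$$

Take $\theta=1/T$ with $T\ge K^5$. Then the loss in Theorem 1 is optimal, up to a constant, among PPPs that overload at most once per $T$ periods on average. A $(K,T)$-PPP with a loss of smaller order would have to overload more often than this in the long run, and yet never during its first $T$ periods.

## 7. Conclusion

The cost of pure periodicity depends on how long the schedule must last. It is $\widetilde\Theta(K^{-2/3})$ at polynomial horizons $T\ge K^3$. It then grows like $(\ln T)^{1/3}$ until it meets the perpetual lower bound of SZZ.

We have not removed the factor $(\ln K)^{1/3}$ between our bounds on $\Delta(K,T)$. Theorem 3 suggests that the upper bound is the right one, but does not prove it. Our lower bound also leaves out horizons below $K^3$. Finally, we have not optimized the constants, so the results concern large $K$.

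## References

Bar-Noy A, Dreizin V, Patt-Shamir B (2004) Efficient algorithms for periodic scheduling. *Computer Networks* 45(2).

Bar-Noy A, Ladner RE (2003) Windows scheduling problems for broadcast systems. *SIAM Journal on Computing* 32(4).

Basu S, Sen R, Sanghavi S, Shakkottai S (2019) Blocking bandits. *NeurIPS*.

Brakerski Z, Nisgav A, Patt-Shamir B (2006) General perfectly periodic scheduling. *Algorithmica* 45(2).

Jacobs T, Longo S (2014) A new perspective on the windows scheduling problem. arXiv:1410.7237.

Jordan SP, et al. (2025) Optimization by decoded quantum interferometry. *Nature*. arXiv:2408.08292.

Kleinberg R, Immorlica N (2018) Recharging bandits. *FOCS*.

Kleinberg R, Mishra A (2026) NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

Papadigenopoulos O, Caramanis C, Shakkottai S (2022) Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. *NeurIPS*. arXiv:2205.14790.

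Simchi-Levi D, Zheng Z, Zhu F (2021) Offline planning and online learning under recovering rewards. arXiv:2106.14813.

Tietäväinen A (1990) An upper bound on the covering radius as a function of the dual distance. *IEEE Transactions on Information Theory* 36(6).

## Proofs of Statements

**Proof of Lemma 1.** Part (i) is in Lemma 2 of SZZ. By their Lemma 1, each $F_i$ is concave. Since $F_i(0)=0$, scaling an optimal solution by $J/K$ gives (ii).

For (iii), call $d$ a supporting point of $R_i$ if $R_i$ agrees with its upper concave envelope at $d$. Lemma 2 of SZZ gives an optimal solution for $\mathrm{UB}[J]$ in which all coordinates but at most one are zero or reciprocals of supporting points. The remaining coordinate is at most such a reciprocal, so we can raise it to one. This adds at most $1$ to the total frequency and does not lower the objective.

Now round each finite period $1/x_i$ up to the next element $d_i$ of $\mathcal D[a]$. By their Lemma 3, $R_i(d_i)/d_i\ge\frac a{a+1}F_i(x_i)$. $\square$

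**Proof of Lemma 2.** The reciprocal label of a parent is the sum of the reciprocal labels of its children. Roots have label $1$, so there are $h+v$ of them.

The set $\mathcal D[a]$ is closed under taking divisors, so it contains all labels. Each label $d\ge2$ receives at most $q(d)-1$ idle leaves. Hence $v\le V_a$.

In $V_a$, the even labels contribute $\sum_{j\le a}1/(2j-1)\le1+\ln a$. An odd composite label has $d<2a$ and $q(d)\le\sqrt d$, so these labels contribute at most $2\sqrt{2a}$. Each odd prime below $2a$ contributes less than $1$, and there are $O(a/\ln a)$ of them. $\square$

**Proof of Lemma 3.** The classes of the leaves of any one tree partition the integers. Let $Z(t)$ count the idle leaves whose class contains $t$. Then $L(t)=h+v-Z(t)$, so $L(t)\le h+V_a$ for all rotations.

Choose the rotations independently and uniformly. Given that $t$ lies in the class of a node with $q$ children, it lies in each child's class with probability $1/q$. It therefore lies in a leaf of label $d$ with probability $1/d$. Different trees are independent, so $Z(t)$ is a sum of independent Bernoulli variables and has mean $v$. For $s\ge0$,

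$$\mathbb E\,e^{s(L(t)-h)}\le\exp\big(v(e^{-s}-1+s)\big)\le e^{V_as^2/2}.\tag{4}$$

*Part (i).* Let $s=\sqrt{2\ln T/V_a}$ and $\Phi=\sum_{t\le T}e^{s(L(t)-h)}$. By (4), $\mathbb E\Phi\le T^2$. Any outcome with $\Phi\le T^2$ satisfies

$$\max_{t\le T}L(t)-h\le\frac{2\ln T}s=\sqrt{2V_a\ln T}.$$

To find such an outcome, fix the rotations from the roots downward, each time minimizing the conditional expectation of $\Phi$. For each $t$, the conditional expectation factors over the trees, and each factor is computed in one pass through its tree. There are $O(N\log(2d_{\max}))$ internal nodes, where $d_{\max}$ is the largest finite period. Each has at most $2a$ children.

*Part (ii).* By (4) and Markov's inequality, $\Pr[L(t)>h+\sqrt{2V_a\ln(1/\theta)}]\le\theta$ for every $t$. Averaging over one common period of all arms shows that the expected density of such times is at most $\theta$. Some outcome attains this bound. $\square$

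**Proof of Lemma 4.** For $p\in\mathcal P$, let $L_p$ be the load of the arms of period $p$, and put $L_0=L-\sum_pL_p$. Sort the residues modulo $p$ by the value of $L_p$. Define $\chi_p(t)=-1$ on the lowest $(p-1)/2$ residues and $\chi_p(t)=+1$ on the highest $(p-1)/2$. On the median residue, let $\chi_p$ be a fair random sign, independent of everything else.

Let $\mathbb E$ denote expectation over these random signs and a time $t$ that is uniform modulo $(2n)!$. A period $d\le2n$ is divisible by $p\in\mathcal P$ only if $d=p$. By the Chinese remainder theorem, $L_0$ and the pairs $(L_p,\chi_p)$ are mutually independent. The $\chi_p$ are uniform signs.

*Claim 1. There are numbers $\beta_p\ge\|N_p/p\|$ such that every function $w$ of $(\chi_p)_{p\in\mathcal P}$ with $\mathbb Ew=1$ satisfies*

$$\mathbb E[wL]=h+\sum_p\beta_p\,\mathbb E[w\chi_p].\tag{5}$$

Put $\beta_p=\mathbb E[L_p\chi_p]$. Then $\mathbb E[L_p\mid\chi_p]=N_p/p+\beta_p\chi_p$, and independence gives (5). Let $\nu$ be the value of $L_p$ on the median residue. It is an integer, so

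$$\beta_p=\mathbb E[(L_p-\nu)\chi_p]=\mathbb E|L_p-\nu|\ge|N_p/p-\nu|\ge\|N_p/p\|.$$

This proves Claim 1.

For $S\subseteq\mathcal P$, write $\chi_S=\prod_{p\in S}\chi_p$. Define

$$Q_j=\binom mj^{-1/2}\sum_{|S|=j}\chi_S,\qquad Q=\frac{Q_{k-1}+Q_k}{\sqrt2}.$$

*Claim 2. $\mathbb EQ^2=1$ and $\mathbb E[Q^2L]\ge h+\sigma\sqrt{k(m-k+1)}$.*

The $\chi_S$ are orthonormal, which gives the first statement. By parity, $\mathbb E[\chi_pQ_j^2]=0$. For $|S|=k-1$ and $|S'|=k$, the expectation $\mathbb E[\chi_p\chi_S\chi_{S'}]$ is $1$ if $S'=S\cup\{p\}$ and $0$ otherwise. Hence

$$\mathbb E[\chi_pQ^2]=\frac{\binom{m-1}{k-1}}{\sqrt{\binom m{k-1}\binom mk}}=\frac{\sqrt{k(m-k+1)}}m.$$

Claim 2 follows from (5) with $w=Q^2$.

*Claim 3. There is a random time $\tau\in[T]$ whose residue modulo any $M'\le M$ is within total variation distance $\eta=(4M/T)^3$ of uniform.*

Let $H=\lfloor T/3\rfloor\ge T/4$. Let $\tau=\tau_1+\tau_2+\tau_3$, with the $\tau_j$ independent and uniform on $[H]$. The event $E_j=\{\tau_j\le M'\lfloor H/M'\rfloor\}$ fails with probability at most $M'/H$. Condition on which of the three events hold. If some $E_j$ holds, then $\tau_j$ is uniform modulo $M'$, and so is $\tau$. All three fail with probability at most $\eta$. This proves Claim 3.

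*Part (i).* Let $L^*=\max_{t\in[T]}L(t)\le N$ and $G=(L^*-L)Q^2$. Take $\tau$ independent of the random signs. Then $G(\tau)\ge0$ always.

The polynomial $Q$ has $\binom{m+1}k$ coefficients, and their squares sum to $1$. By Cauchy–Schwarz, their absolute values sum to at most $\binom{m+1}k^{1/2}$. Thus $G$ is a linear combination of functions

$$\chi_S\chi_{S'}\quad\text{and}\quad\mathbf 1\{t\equiv t_i\ (\mathrm{mod}\ d_i)\}\,\chi_S\chi_{S'},\qquad|S|,|S'|\le k,$$

whose coefficients have total absolute value at most $2N\binom{m+1}k$.

For fixed random signs, each of these functions takes values in $[-1,1]$ and has a period that is at most $M$ and divides $(2n)!$. By Claim 3, its mean at $\tau$ differs from its mean under $\mathbb E$ by at most $2\eta$. Therefore

$$L^*-\mathbb E[Q^2L]=\mathbb EG\ge-4N\binom{m+1}k\eta.$$

Claim 2 now gives (i).

*Part (ii).* Take $w=\prod_p(1+\sqrt{k/m}\,\chi_p)$. Then $w\ge0$, $\mathbb Ew=1$, $\mathbb E[w\chi_p]=\sqrt{k/m}$, and $\mathbb Ew^2=(1+k/m)^m\le e^k$. By (5) and Cauchy–Schwarz,

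$$h+\sigma\sqrt{km}\le\mathbb E[wL]\le K+N\,\mathbb E[w\mathbf 1\{L>K\}]\le K+N\sqrt{\theta e^k}.\qquad\square$$

**Proof of Lemma 5.** *Part (i).* On the given range, $\psi_K(\kappa)=(\kappa/(K^2\ln K))^{1/3}$. Hence

$$50\sqrt{K\ln K}\le n\le50(K^2\ln K)^{1/3}+1,$$

and $2n\le K^{0.7}$ for large $K$. The prime number theorem gives $m=(1+o(1))\,n/(2\ln n)$. For large $K$, it follows that

$$K\ge n\ge m\ge\frac n{2\ln K}\ge25\sqrt{K/\ln K}\ge2k.$$

Since $k\ge\kappa/6$,

$$(nz)^2=n^2km\ge\frac{n^3\kappa}{12\ln K}\ge\frac{50^3}{12}K^2\ge(100K)^2.$$

Also $z\le m$. Therefore $N\le K+\frac34nm\le nm\le n^2$ and $U\le K+Wm/2\le51nz$. We record that $W\ge100$, and that $z\ge\sqrt m\to\infty$ as $K\to\infty$, uniformly in $\kappa$.

*Part (ii).* Pull the big arms of each prime $p$ with period $p$ and distinct offsets. At most $m\le K$ big arms are then due in any period. Fill all remaining capacity with small arms.

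Pulling only small arms would earn $KT$. Relative to this, a big arm of prime $p$ adds at least $(W-1)(T/p-2)-1\ge(W-1)T/p-2W$. Summing over the big arms gives (ii).

*Part (iii).* For a big arm $i$ of prime $p$, put

$$\ell_i=\frac{W-1}p+\frac{\mathbf 1\{d_i\le2n\}-W\,\mathbf 1\{d_i\ge p\}}{d_i},$$

with $1/\infty=0$. The definitions give the identity

$$U-r(\Pi)=(K-h)+\sum_{i\text{ big}}\ell_i-\sum_{i\text{ small},\ d_i>2n}\frac1{d_i}.$$

The last sum is at most $K/(2n)\le z/200$. If $d_i=p$, then $\ell_i=0$. The other cases are:

- If $d_i<p$, then $\ell_i\ge(W-1)/p$.
- If $p<d_i\le2n$, then $\ell_i=(W-1)(1/p-1/d_i)\ge(W-1)/(3n^2)$.
- If $d_i>2n$, then $\ell_i\ge\frac{2(W-1)}{3n}-\frac W{2n}=\frac{W-4}{6n}$.

In each of these cases, $\ell_i\ge W/(4n^2)=25z/(nm)$. Let $y$ be the number of big arms whose period differs from their prime. The hypothesis of (iii) gives

$$U-r(\Pi)\ge\Big(0.7\,\sigma+\frac{25y}{nm}-\frac1{200}\Big)z-1.\tag{6}$$

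If $y\ge nm/100$, the bracket is at least $0.24$.

Otherwise, each of the $y$ arms affects at most two counts $N_p$, and each small arm affects at most one. So

$$\sum_p\Big|N_p-\frac{p-1}2\Big|\le2y+K\le\frac{3nm}{100}.$$

Since $\|x\|\ge\frac12-|x-\frac12|$ and $p>n$, we get $\sigma\ge\frac12-\frac3{100}-\frac1{2n}\ge0.4$. The bracket in (6) is again at least $0.24$.

In both cases $U-r(\Pi)\ge0.24z-1\ge z/5$ for large $K$. $\square$

**Proof of Theorem 1.** We argue for a general $\lambda\ge\ln2$ in place of $\ln T$, so that the calculation also serves for Theorem 3. Write $\psi=\psi_K(\lambda)$, $a=\lceil1/\psi\rceil$ and $b=\lceil B_a(\lambda)\rceil$.

We have $\max\{2,\sqrt K\}\le a\le2/\psi$, so Lemma 2 gives $V_a=O(1/(\psi\ln K))$. There are two cases.

- If $\psi=(K\ln K)^{-1/2}$, then $V_a=O(K\psi)$.
- Otherwise $\lambda=\psi^3K^2\ln K$, and $\sqrt{2V_a\lambda}=O(K\psi)$.

Moreover $K\psi\ge1$, because $K/\ln K\ge e$. Hence $b+1\le C_0K\psi$ for an absolute constant $C_0$.

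If $J=K-b-1<1$, then $C_0\psi\ge1$ and the claimed bound is trivial. Otherwise, Lemma 1 gives $h\le K-b$ and

$$r(\Pi)\ge\frac a{a+1}\cdot\frac{K-b-1}K\,\mathrm{UB}[K]\ge\big(1-(C_0+1)\psi\big)\,\mathrm{UB}[K].\tag{7}$$

For $\lambda=\ln T$, Lemma 3(i) gives $L(t)\le h+b\le K$ on $[T]$. Combining (7) with (1) proves the theorem. $\square$

**Proof of Theorem 2.** Take $\kappa=\min\{\ln T/\ln K,\sqrt{K/\ln K}\}$. Then $\kappa\ge3$ and $\psi_K(\kappa)=\psi_K(\ln T/\ln K)$.

Let $\Pi$ be a $(K,T)$-PPP for $\mathcal R(K,\kappa)$. Its arms of period at most $2n$ have load at most $K$ on $[T]$, and we apply Lemma 4(i) to them. By Lemma 5(i),

$$M\le(2n)^{3k}\le K^{0.7\kappa}\le T^{0.7},\qquad N\binom{m+1}k\le(2n)^{k+2}\le M.$$

The error term in Lemma 4(i) is therefore at most $256M^4/T^3\le256\,T^{-0.2}\le1$ for large $K$. Since $2k\le m$, we have $\sqrt{k(m-k+1)}\ge0.7z$. Thus $K-h\ge0.7\sigma z-1$. Lemma 5(iii) and (1) give

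$$\mathrm{Rew}(\Pi)\le(U-z/5)\,T+NW.$$

Let $\delta=1/(600n)$, so that $\delta U\le z/10$. By Lemma 5(ii),

$$(1-\delta)\,\mathrm{OPT}-2NW\ge(U-z/10)\,T-4NW.$$

Finally, $5NW\le500n^2z\le125K^{1.4}z<zT/10$ for large $K$. Hence $\mathrm{Rew}(\Pi)<(1-\delta)\,\mathrm{OPT}-2NW$. As $n\le51/\psi_K(\kappa)$, we have $\delta\ge c\,\psi_K(\kappa)$.

The upper bound on $\Delta(K,T)$ follows from Theorem 1 and Lemma 1(i). $\square$

**Proof of Corollary 1.** The argument follows that of Theorem 3 of SZZ. We may assume $K-b-1\ge1$, since otherwise the algorithm pulls nothing and the bound is trivial. Feasibility follows from Lemma 3(i), because $\phi\le T$.

By the Azuma–Hoeffding inequality and a union bound over $(i,d,s)$, with probability $1-O(T^{-2})$ every index based on $s\ge1$ samples satisfies

$$0\le\hat R_i(d)-R_i(d)\le2R_{\max}\sqrt{2\ln(NT)/s}.$$

The complementary event costs $O(KR_{\max})$ in expectation.

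Let $v^*\le KR_{\max}$ be the value of (3) under the true rewards. Removing the periods above $\phi/2$ from the solution in (7) shows that

$$v^*\ge\big(1-C\psi_K(\ln T)\big)\,\mathrm{UB}[K]-2NR_{\max}/\phi.$$

On the good event, the mean rewards collected in a full phase sum to at least

$$\phi(1-T^{-1/2})v^*-2NR_{\max}-\sum_i\frac\phi{d_i}\big(\hat R_i(d_i)-R_i(d_i)\big).\tag{8}$$

Suppose the pair $(i,d)$ is used in $u_{i,d}$ full phases. Each use yields at least $\lfloor\phi/d\rfloor-1\ge\phi/(3d)$ samples. The first use contributes at most $R_{\max}\phi/d$ to the last sum in (8). Use number $j+1$ contributes at most $2R_{\max}\sqrt{6\phi\ln(NT)/(jd)}$.

We have $\sum_{i,d}u_{i,d}\,\phi/d\le KT$. By Cauchy–Schwarz, all these contributions total

$$O\Big(R_{\max}N\phi\ln\phi+R_{\max}\sqrt{N|\mathcal D|KT\ln(NT)}\Big).$$

Here $|\mathcal D|=O(a\ln\phi)=\widetilde O(K^{2/3})$. The remaining losses, including a final incomplete phase, total $O(NR_{\max}\sqrt T)$. $\square$

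**Proof of Theorem 3.** For the upper bound, use (7) with $\lambda=\ln(1/\theta)$, and choose the rotations by Lemma 3(ii).

For the lower bound, take $\kappa=\min\{\ln(1/\theta),\sqrt{K/\ln K}\}$, so that $\psi_K(\kappa)=\psi_K(\ln(1/\theta))$. Let $\Pi$ be a $\theta$-feasible PPP for $\mathcal R(K,\kappa)$, and apply Lemma 4(ii) to its arms of period at most $2n$. Since $e^k\le\theta^{-1/3}$, the error term is at most $N\theta^{1/3}\le K^{1.4-5/3}\le1$. Lemma 5 then gives

$$r(\Pi)\le U-\frac z5\le\Big(1-\frac1{255n}\Big)U.$$

Letting $T\to\infty$ in Lemmas 1(i) and 5(ii) shows that $U\le\mathrm{UB}[K]$. Since $n\le51/\psi_K(\kappa)$, the lower bound follows. $\square$
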